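\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tx}{\tilde x}
\newcommand{\KS}[1]{\left\|#1\right\|_{\rm KS}}
\newcommand{\kowcpi}{\texttt{KOWCPI}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Minimax Conditional Coverage Gap of Kernel-Weighted Conformal Prediction at Every Mixing Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

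\begin{document}
\maketitle

\begin{abstract}
We study the conditional coverage of \kowcpi{}, the kernel-weighted conformal method for time series of Lee, Xu and Xie. Their bound on the coverage gap is asymptotic, contains a discretization term of unspecified order, and requires bounded joint densities and mixing coefficients that decay faster than $\tau^{-2}$. We prove a finite-sample bound with no discretization term that holds at every rate of strong mixing, with or without bounded joint densities. A lower bound for all prediction intervals matches it up to a constant, and one bandwidth rule attains the optimal order in probability without knowledge of the dependence. For example, take windows of length $w\ge2$, second-order smoothness, bounded joint densities and mixing coefficients $O(\tau^{-\gamma})$. The minimax gap then has order $n^{-2/(w+4)}+n^{-\gamma/(2\gamma+2)}$. The rate for independent data thus holds if and only if $\gamma\ge4/w$, whereas the earlier guarantee needs $\gamma>2+w/2$.
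\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} turns any point predictor into prediction sets that have the desired coverage on average when the data are exchangeable. A forecaster usually needs more, namely intervals that are calibrated in the current state of a dependent process. This cannot be achieved informatively without assumptions \citep{lei2014}, so the question is how small the conditional coverage error can be under given conditions on smoothness and dependence.

\citet{lee2024} approach the problem with \kowcpi{}, which estimates the distribution of the next residual from the last $w$ residuals by the Reweighted Nadaraya--Watson (RNW) estimator. Their main result, Theorem 4.9, bounds the conditional coverage gap at bandwidth $h$ by
\begin{equation}\label{eq:old}
O_p\big(h^2+(nh^w)^{-1/2}\big)+2\Delta,
\end{equation}
where $\Delta$ is the largest RNW weight. They leave the precise rate open. The theorem assumes strong mixing coefficients $O(\tau^{-(2+\delta)})$ and $nh^{w(1+2/\delta)}\to\infty$. At the usual bandwidth $h\asymp n^{-1/(w+4)}$, this means $\delta>w/2$. It also assumes that every pair of windows has a joint density. For $w\ge2$ that condition has to be modified, because consecutive windows share coordinates.

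In this paper, we determine the order of the gap under any bound $a(\tau)\to0$ on the mixing coefficients. The answer depends on $a$ only up to the lag at which $a(\tau)$ falls below $\tau/n$. Our contributions are as follows.
\begin{itemize}[itemsep=0em]
\item We bound the expected gap of \kowcpi{} for every sample size and every mixing rate (Theorem~\ref{thm:upper}). No condition links $h$ to $n$, and joint densities need not exist. The term $\Delta$ does not appear, and we show separately that its order is $(nh^w)^{-1}$.
\item We prove a matching lower bound for all prediction intervals, with no logarithmic loss (Theorem~\ref{thm:lower}). It gives the exact mixing exponent at which dependence starts to cost coverage accuracy (Corollary~\ref{cor:poly}).
\item We give a bandwidth rule that attains the minimax order for all mixing rates at once (Theorem~\ref{thm:adapt}). Under absolute regularity, we also carry the upper bound over to the window actually observed at prediction time (Theorem~\ref{thm:real}).
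\end{itemize}

\subsection{Literature}

\paragraph{RNW and kernel estimation under mixing}
The RNW estimator is due to \citet{hall1999}, and \citet{cai2002} developed its quantile theory for mixing data. The classical analysis of kernel estimators bounds covariances by a joint density at short lags and by the mixing coefficient at long lags \citep{bosq1998}. We use the same two bounds. \citet{johannes2007} give mean squared error bounds under slower decay, and \citet{alvarez2023} treat local empirical processes under geometric mixing. Covariance sums cut at a lag depending on $n$ appear in the deviation inequalities of \citet{rio2017} and in \citet{deb2024}. The latter show, for suprema and global risks under $\beta$-mixing and stronger conditions, that complex problems can keep their independent-data rates under long-range dependence. Our threshold $4/w$ is a pointwise instance of that phenomenon, here with a matching lower bound.

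\paragraph{Conditional coverage with weighted quantiles}
For independent data, \citet{min2026} and \citet{conrad2026} give finite-sample rates for localized conformal methods. The latter obtain the order $h^s+(nh^d)^{-1/2}$ in dimension $d$ for H\"older exponents $s\le1$, given the calibration sample. Coverage errors averaged over the sample can be smaller, because over- and under-coverage cancel; see \citet{goldman2017} for this effect in conditional quantile inference. As in the proof of \eqref{eq:old}, we study the error before such averaging.

\paragraph{Time-series conformal prediction}
\citet{oliveira2024} and \citet{barber2026} bound the coverage loss of split conformal prediction under $\beta$-mixing. The closest recent work is \citet{he2026}. They obtain finite-sample conditional guarantees for kernel calibration, together with minimax bounds in terms of the span of the score window. They assume $\beta$-mixing with exponent greater than two, bounded joint densities beyond a fixed lag, and a H\"older exponent at most one. We relax all three conditions and identify the different rates that result. They allow growing predictor memory and forecast horizons, which we do not consider.

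\section{Problem Setup}

We observe $(X_t,Y_t)$ for $t=1,\ldots,T$ and are given a point predictor $\hat f$. The residuals $\hat\eps_t=Y_t-\hat f(X_t)$ are assumed to be strictly stationary. Fix a window length $w\ge1$, put $n=T-w$, and define
\[
\tX_i=(\hat\eps_{i+w-1},\ldots,\hat\eps_i),\qquad \tY_i=\hat\eps_{i+w},\qquad V_i=(\tX_i,\tY_i).
\]
Then $V_1,\ldots,V_n$ and $\tX_{n+1}$ are observed, and $\tY_{n+1}$ is the next residual. Let $g$ be the density of $\tX_i$, and let $F(y|u)=\P(\tY_i\le y\mid\tX_i=u)$. We write $F(J|u)$ for the corresponding probability of a set $J$.

Given a window value $\tx\in\Real^w$, a method uses the residuals to compute an interval $\widehat J(\tx)$. The prediction interval for $Y_{T+1}$ is $\widehat C=\hat f(X_{T+1})+\widehat J(\tX_{n+1})$. At level $\alpha\in(0,1)$, the \emph{conditional coverage gap} is
\begin{equation}\label{eq:gap}
\Gamma(\tx)=\big|F(\widehat J(\tx)\,|\,\tx)-(1-\alpha)\big|.
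\end{equation}
This is the random quantity that \citet{lee2024} bound in their proof of \eqref{eq:old}. Section~\ref{sec:real} relates it to the probability that $Y_{T+1}\in\widehat C$.

We write $\|\cdot\|$ for the maximum norm and $B_h=\{u:\|u-\tx\|\le h\}$.

\section{Method}

We recall \kowcpi{} and then add a rule for choosing its bandwidth.

\subsection{Reweighted Nadaraya--Watson estimator}

For a kernel $K$ and a bandwidth $h$, let $u_i=(\tX_i-\tx)/h$. The adjustment weights $p_i>0$ maximize $\sum_{i=1}^n\log p_i$ subject to
\begin{equation}\label{eq:constraints}
\sum_{i=1}^np_i=1,\qquad\sum_{i=1}^np_i\,u_iK(u_i)=0.
\end{equation}
The final weights and the estimator are
\[
\widehat W_i=\frac{p_iK(u_i)}{\sum_jp_jK(u_j)},\qquad
\widehat F_h(y|\tx)=\sum_{i=1}^n\widehat W_i\one\{\tY_i\le y\}.
\]
If \eqref{eq:constraints} is infeasible or the denominator vanishes, we set $\widehat W_i=1/n$. The \emph{discrete gap} is $\Delta=\max_i\widehat W_i$.

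We impose all $w$ coordinates of the second constraint, as in the definition given by \citet{lee2024}. The scalar-multiplier formula in their Lemma 3.1 imposes only the first coordinate, and agrees with this definition when $w=1$.

\subsection{RNW for conformal prediction}

Let $\widehat Q_\beta=\inf\{y:\widehat F_h(y|\tx)\ge\beta\}$. The \kowcpi{} interval is
\begin{equation}\label{eq:interval}
\widehat J(\tx)=\big[\widehat Q_{\beta^*},\,\widehat Q_{1-\alpha+\beta^*}\big],
\end{equation}
where $\beta^*\in[0,\alpha]$ minimizes the width. We denote its gap by $\Gamma_h(\tx)$. Unless stated otherwise, our results hold for any data-dependent choice of $\beta^*$.

\medskip\noindent\textit{Bandwidth selection.}
If $F$ has smoothness $s$ with constant $L$, the constraints \eqref{eq:constraints} keep the smoothing bias below $Lh^s$. The stochastic error, in contrast, depends on the unknown dependence. Algorithm~\ref{alg} therefore uses the comparison principle of \citet{lepski1990} with the usual roles of bias and variance exchanged. It halves $h$ until the estimate moves by more than the bias can explain.

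\begin{algorithm}[h]
\caption{\kowcpi{} with a dependence-adaptive bandwidth}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Residuals, window value $\tx$, level $\alpha$, smoothness parameters $s,L,h_0$.
\STATE Set $N=\lceil\log_2n\rceil$ and $h(k)=2^{-k}h_0$ for $k=0,\ldots,N$.
\STATE Let $\hat k$ be the first $k<N$ with $\sup_y|\widehat F_{h(k+1)}(y|\tx)-\widehat F_{h(k)}(y|\tx)|>4Lh(k)^s$, or $N$ if there is none.
\STATE Return the interval \eqref{eq:interval} at bandwidth $\hat h=h(\hat k)$.
\end{algorithmic}
\end{algorithm}

\section{Theory}

We first bound the gap, then show that the bound is optimal, and finally treat the observed test window. All proofs are in Appendix~\ref{app}.

\subsection{Conditional coverage}

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let
\[
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\P(A\cap B)-\P(A)\P(B)|.
\]
The strong mixing coefficient $\alpha(\tau)$ is this quantity for $(V_i)_{i\le0}$ and $(V_i)_{i\ge\tau}$. The coefficient of absolute regularity, $\beta_{\rm mix}(\tau)\ge\alpha(\tau)$, is the total variation distance between their joint law and the product of their laws.

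\begin{assumption}[Mixing]\label{as:mix}
We have $\alpha(\tau)\le a(\tau)$ for all $\tau\ge1$. The \emph{profile} $a$ is nonincreasing, tends to zero, and equals one for $\tau\le4w$.
\end{assumption}

Every strongly mixing process has such a profile. The last requirement only leaves the first few lags unrestricted.

\begin{assumption}[Local regularity]\label{as:reg}
Let $s\in(0,2]$, $\theta\in[1,2]$, $L>0$, $\bar g\ge1$, $M\ge4^{w+2}\bar g$ and $0<h_0\le1/(2w)$.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item $F(\cdot|u)$ is continuous for $u\in B_{h_0}$. For each $y$ there is $b(y)\in\Real^w$ such that
\[
|F(y|u)-F(y|\tx)-b(y)^\top(u-\tx)|\le L\|u-\tx\|^s,\qquad u\in B_{h_0}.
\]
\item $1/\bar g\le g(\tx)\le\bar g$, and $|g(u)-g(\tx)|\le\kappa g(\tx)$ on $B_{h_0}$, where $\kappa>0$ is the kernel constant in \eqref{eq:kappa}.
\item $\P(\tX_0\in B_h,\ \tX_\tau\in B_h)\le Mh^{\theta w}$ for all $h\le h_0$ and $\tau\ge w$.
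\end{enumerate}
\end{assumption}

For $s=2$, the inequality in (i) holds if the second derivatives in $u$ are bounded uniformly in $y$. \citet{lee2024} state their smoothness condition for each $y$ separately, so (i) is formally stronger in asking for uniformity and continuity in $y$. Their proof also needs uniformity, since it evaluates an expansion at estimated quantiles. Condition (ii) holds for suitable $\bar g$ and $h_0$ whenever $g$ is positive and continuous at $\tx$.

Condition (iii) limits how strongly visits to $B_h$ cluster in time. For $\theta=1$ it follows from (ii) and is no restriction. For $\theta=2$ it follows from bounded joint densities of non-overlapping windows.

\begin{assumption}[Kernel]\label{as:ker}
The function $K:\Real^w\to[0,1]$ is measurable and supported in $[-1,1]^w$, with $k_0:=\int K>0$ and $\int uK(u)\,du=0$.
\end{assumption}

After rescaling, this covers the kernels of \citet{lee2024}. Let $\nu\in(0,k_0]$ be the smallest eigenvalue of $\int uu^\top K^2(u)\,du$, and set
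\begin{equation}\label{eq:kappa}
\kappa=\nu/(128w^2k_0).
\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on $w,K,s,L,\bar g,M,h_0$ and $\alpha$. They never depend on $n$, $h$ or the profile $a$.

The effect of dependence is described by
\begin{equation}\label{eq:sigma}
\begin{gathered}
q_n=\max\{\tau\ge1:\ \tau\le na(\tau)\},\\
v_n(h)=h^w+\sum_{\tau=1}^{q_n}\min\{h^{\theta w},a(\tau)\},\qquad
\sigma_n(h)=\frac1{h^w}\sqrt{\frac{v_n(h)}n}.
\end{gathered}
\end{equation}
To interpret $q_n$, consider bursts of dependent behavior of length $\tau$. Mixing lets them occupy a fraction of about $a(\tau)$ of the time, so a sample contains about $na(\tau)/\tau$ of them. Bursts much longer than $q_n$ can inflate a variance but are rarely seen. This is why we work with first moments.

\begin{prop}[Uniform error of the RNW estimator]\label{prop:rnw}
Under Assumptions~\ref{as:mix}--\ref{as:ker}, for every $n\ge1$ and $h\le h_0$ there is a random variable $R_h\ge0$ such that
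\[
\sup_y|\widehat F_h(y|\tx)-F(y|\tx)|\le Lh^s+R_h,\qquad\E R_h\le C\sigma_n(h).
\]
On $\{R_h\le1\}$, the fallback weights are not used and $\Delta\le C/(nh^w)$.
\end{prop}

\begin{cor}[Order of the discrete gap]\label{cor:delta}
Under the same assumptions, for every $t>0$,
\[
\P\big(1/t\le nh^w\Delta\le C\big)\ge1-C\sigma_n(h)-C/t.
\]
\end{cor}

This identifies the unspecified term in \eqref{eq:old}. Our first main result shows that the term is not needed.

\begin{thm}[Conditional coverage gap]\label{thm:upper}
Under Assumptions~\ref{as:mix}--\ref{as:ker}, for every $n\ge1$ and $h\le h_0$,
\[
\E\,\Gamma_h(\tx)\le2Lh^s+C\sigma_n(h).
\]
\end{thm}

If $s=\theta=2$ and $a(\tau)=O(\tau^{-2})$, splitting the sum in \eqref{eq:sigma} at $\tau=h^{-w}$ gives $v_n(h)=O(h^w)$. Hence $\E\,\Gamma_h(\tx)=O(h^2+(nh^w)^{-1/2})$ at every bandwidth, which already strengthens \eqref{eq:old}.

\subsection{Optimality and adaptation}

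The function $\sigma_n$ is continuous and decreasing, and it diverges as $h\to0$. We may therefore define $h_n$ and $r_n$ uniquely by
\begin{equation}\label{eq:rn}
r_n=h_n^s=\sigma_n(h_n).
\end{equation}
Since $\sigma_n(h)^2\ge1/(nh^w)$, we have $r_n\ge n^{-s/(2s+w)}$. Moreover, $r_n\to0$ for every profile. Indeed, $q_n/n\le a(q_n)$ forces $q_n/n\to0$, and $\sigma_n(h)^2\le(1+q_n)/(nh^w)$ for $h\le1$.

Let $\mathcal P(a,\theta)$ be the set of laws of stationary scalar processes $(\hat\eps_t)$ that satisfy Assumptions~\ref{as:mix} and~\ref{as:reg}, with the other parameters fixed.

\begin{thm}[Minimax gap]\label{thm:lower}
Let $n\ge2w$ and $h_n\le h_0$. Every interval $\widehat J(\tx)$ computed from $\hat\eps_1,\ldots,\hat\eps_{n+w}$, possibly with randomization, satisfies
\[
\sup_{P\in\mathcal P(a,\theta)}P\big(\Gamma(\tx)\ge cr_n\big)\ge\frac14.
\]
This remains true if the laws must also satisfy $\beta_{\rm mix}\le a$. Consequently,
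\[
\frac c4\,r_n\le\inf_{\widehat J}\sup_{P\in\mathcal P(a,\theta)}\E_P\Gamma(\tx)\le\sup_{P\in\mathcal P(a,\theta)}\E_P\Gamma_{h_n}(\tx)\le Cr_n.
\]
\end{thm}

The laws used in the proof have a uniform window density. When $\theta=2$, all their pairs of non-overlapping windows have uniformly bounded joint densities.

The bandwidth $h_n$ depends on $a$ and $\theta$. Algorithm~\ref{alg} uses neither.

\begin{thm}[Adaptation to the dependence]\label{thm:adapt}
For every profile $a$, every $\theta\in[1,2]$, and all $n\ge1$ and $t>0$,
\[
\sup_{P\in\mathcal P(a,\theta)}P\big(\Gamma_{\hat h}(\tx)>tr_n\big)\le C/t.
\]
\end{thm}

Taking $\theta=1$, we see that $\Gamma_{\hat h}(\tx)\to0$ in probability for every strongly mixing process that satisfies Assumption~\ref{as:reg}(i)--(ii), however slowly it mixes.

\subsection{Coverage at the observed window}\label{sec:real}

The window $\tX_{n+1}$ depends on the calibration data, so it cannot simply be substituted for $\tx$. Under absolute regularity, this dependence costs only a constant factor.

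\begin{thm}[The next forecast]\label{thm:real}
Suppose Assumptions~\ref{as:mix}--\ref{as:ker} hold with common parameters at every $\tx$ in a Borel set $D$, and that $\beta_{\rm mix}\le a$. For $h\le h_0/2$,
\begin{equation}\label{eq:real1}
\E\big[\Gamma_h(\tX_{n+1})\one\{\tX_{n+1}\in D\}\big]\le C\{h^s+\sigma_n(h)\}.
\end{equation}
If $\beta^*$ is a fixed number, such as $\alpha/2$, then also
\begin{equation}\label{eq:real2}
\E\Big[\big|\P(Y_{T+1}\in\widehat C\mid\tX_{n+1})-(1-\alpha)\big|\,\one\{\tX_{n+1}\in D\}\Big]\le C\{h^s+\sigma_n(h)\}.
\end{equation}
\end{thm}

If the residuals are Markov of order $w$, then $\Gamma_h(\tX_{n+1})$ is the coverage error given all past residuals, for any choice of $\beta^*$. Inequality \eqref{eq:real2} needs no Markov property.

\section{Examples}

The empirical behavior of \kowcpi{} is documented by \citet{lee2024}, and we report no new experiments. Instead, we evaluate $r_n$ under polynomial mixing.

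\begin{cor}[Polynomial mixing]\label{cor:poly}
Let $a(\tau)=\min\{1,(\tau_0/\tau)^\gamma\}$ with $\gamma>0$ and $\tau_0\ge4w$. If $\theta=2$ and $w\ge s$, then
\[
r_n\asymp n^{-s/(2s+w)}+n^{-\gamma/(2\gamma+2)}.
\]
The other cases with $\theta\in\{1,2\}$ are given in Table~\ref{tab}. The implied constants may depend on $\gamma$ and $\tau_0$. In particular, for $\theta=2$, the minimax gap has order $n^{-s/(2s+w)}$ if and only if
\[
\gamma\ge\min\{2,\,2s/w\}.
\]
\end{cor}

\begin{table}[h]
\centering
\caption{Order of the minimax gap in the remaining cases of Corollary~\ref{cor:poly}.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
& Bounded joint densities, $w=1<s$ & No joint-density condition\\
& ($\theta=2$) & ($\theta=1$)\\
\midrule
$\gamma\ge2$ & $n^{-s/(2s+1)}$ & $n^{-s/(2s+w+w/\gamma)}$\\
$1<\gamma<2$ & $n^{-s/(2s+2/\gamma)}$ & $n^{-s/(2s+w+w/\gamma)}$\\
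$\gamma=1$ & $(\log n/n)^{s/(2s+2)}$ & $(\log n/n)^{s/(2s+2w)}$\\
$0<\gamma<1$ & $n^{-s\gamma/\{(s+1)(\gamma+1)\}}$ & $n^{-s\gamma/\{(s+w)(\gamma+1)\}}$\\
\bottomrule
\end{tabular}
\end{table}

With bounded joint densities, longer windows tolerate more dependence. For $s=2$ and $w=10$, the condition attached to \eqref{eq:old} is $\gamma>7$ at the usual bandwidth, while the exact condition is $\gamma\ge2/5$. The mixing coefficients need not even be summable. Without a joint-density condition, no polynomial rate of mixing guarantees the independent-data rate.

\section{Conclusion}

We have shown that the conditional coverage gap \eqref{eq:gap} has minimax order $r_n$ for every strong mixing profile. \kowcpi{} attains this order, and its bandwidth can be chosen without knowing the dependence.

Three questions remain. Our constants depend on the window length, which we keep fixed, and growing windows would need a separate analysis. Algorithm~\ref{alg} requires the smoothness parameters, and we do not know the cost of adapting to smoothness and dependence together. Finally, Theorem~\ref{thm:real} uses absolute regularity, and we do not claim that its rate is optimal, since it averages over the test window.

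\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{app}

We abbreviate $\rho=h^w$, $q=q_n$, $v=v_n(h)$ and $\sigma=\sigma_n(h)$. By definition, $1\le q\le n$ and
\begin{equation}\label{eq:q}
a(\tau)\ge q/n\quad\text{for }\tau\le q,\qquad a(q+1)<(q+1)/n.
\end{equation}
For a finite signed measure $\xi$ on $\Real$, let $\KS{\xi}=\sup_y|\xi(-\infty,y]|$. We call random elements $G_1,\ldots,G_m$ \emph{separated} if, for each $j$, the strong mixing coefficient between $(G_1,\ldots,G_{j-1})$ and $G_j$ is at most $1/m$.

\subsection{A maximal inequality for local empirical measures}

The first lemma is the Hilbert-space covariance inequality of \citet{dehling1982}. We include its short proof.

\begin{lem}\label{lem:cov}
Let $\xi,\xi'\in\Real^N$ be measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, with $\|\xi\|_2\le A$ and $\|\xi'\|_2\le A'$. Then $|\sum_I\Cov(\xi_I,\xi'_I)|\le8AA'\alpha(\mathcal A,\mathcal B)$.
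\end{lem}

\begin{proof}
By approximation, suppose the vectors take finitely many values, on partitions $(A_k)$ and $(A'_l)$. Put $c_{kl}=\P(A_k\cap A'_l)-\P(A_k)\P(A'_l)$. For signs $e_k,e'_l$, the sum $\sum c_{kl}e_ke'_l$ is four times a covariance of indicators, so it is at most $4\alpha(\mathcal A,\mathcal B)$. Grothendieck's inequality, whose constant is below $2$ \citep{krivine1979}, states that
\[
\Big|\sum c_{kl}\langle x_k,x'_l\rangle\Big|\le2\max_{e,e'}\sum c_{kl}e_ke'_l
\]
for vectors $x_k,x'_l$ in the Euclidean unit ball. The claim follows.
\end{proof}

\begin{lem}\label{lem:finite}
Let $\xi_1,\ldots,\xi_m\in\Real^N$ be centered and separated. Suppose $|\xi_{jI}|\le b$, $m\E\xi_{jI}^2\le V$ and $\|\xi_j\|_2\le A$ for all $j$ and $I$. Then
\[
\E\max_I\Big|\sum_j\xi_{jI}\Big|\le2\sqrt{V\log 2N}+b\log 2N+23A.
\]
\end{lem}

\begin{proof}
Replace $\xi_j$ by $(\xi_j,-\xi_j)\in\Real^{2N}$ and let $S_j=\xi_1+\cdots+\xi_j$. For $0<\eta\le1/b$, define
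\[
\Psi_j=\frac1\eta\log\sum_Ie^{\eta S_{jI}},\qquad
\pi_{jI}=\frac{e^{\eta S_{j-1,I}}}{\sum_{I'}e^{\eta S_{j-1,I'}}},\qquad
d_{jI}=\frac{e^{\eta\xi_{jI}}-1}\eta.
\]
Since $\log z\le z-1$, we have $\Psi_j-\Psi_{j-1}\le\sum_I\pi_{jI}d_{jI}$. For $|z|\le1$, we have $e^z-1\le z+z^2$ and $|e^z-1|\le2|z|$. Hence $\E d_{jI}\le\eta V/m$ and $\|d_j\|_2\le2\sqrt2A$.

The probability vector $\pi_j$ depends only on $\xi_1,\ldots,\xi_{j-1}$, and $\|\pi_j\|_2\le1$. Lemma~\ref{lem:cov} therefore gives $\E(\Psi_j-\Psi_{j-1})\le(\eta V+23A)/m$. Thus
\[
\E\max_IS_{mI}\le\E\Psi_m\le\eta^{-1}\log2N+\eta V+23A.
\]
Take $\eta=\min\{1/b,\sqrt{\log(2N)/V}\}$.
\end{proof}

The cost of dependence in Lemma~\ref{lem:finite} involves only the Euclidean norm of the summands. We combine this with the adaptive truncation of \citet{ossiander1987}, which makes that norm decay geometrically along a chain.

\begin{lem}\label{lem:chain}
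Let $G_1,\ldots,G_m$ be separated, identically distributed random nonnegative measures on $\Real$, with total mass at most $t$ and nonatomic mean $\mu$. Suppose $m\sum_l\Var G_1(I_l)\le t^2$ for every finite family of disjoint intervals $I_l$. Then
\[
\E\KS{\textstyle\sum_j(G_j-\mu)}\le Ct
\]
for an absolute constant $C$.
\end{lem}

\begin{proof}
We may assume $t=1$ and $\mu\ne0$. Write $\bar G_j=G_j-\mu$ and $S(y)=\sum_j\bar G_j(-\infty,y]$.

\emph{Partitions.} Let $\omega(y)\le1$ be the supremum of $m\sum_l\Var G_1(I_l)$ over finite families of disjoint intervals in $(-\infty,y]$. For $-\infty\le y<y'\le\infty$,
\[
m\Var G_1(y,y']\le\omega(y')-\omega(y),\qquad
\sqrt{\omega(y')}\le\sqrt{\omega(y)}+\sqrt{m\mu(y,y']}.
\]
For the second inequality, cut each interval at $y$, apply Minkowski's inequality, and use $\sum_lG_1(I_l\cap(y,y'])^2\le G_1(y,y']$. It follows that $\omega(y)+\mu(-\infty,y]$ increases continuously from $0$ to at most $2$. Repeated bisection of its increments gives nested partitions $\mathcal I_k$ of $\Real$ into $2^k$ intervals $(y,y']$ such that
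\[
m\Var G_1(I)\le2^{1-k},\qquad\mu(I)\le2^{1-k},\qquad I\in\mathcal I_k.
\]

\emph{Truncation.} Let $b_k=2^{2-k/2}$. Call $I\in\mathcal I_k$ \emph{heavy for $j$} if $G_j(I)>b_k$. The root $\Real$ is never heavy. Let $A_j(I)$ be the event that no strict ancestor of $I$ is heavy for $j$. For $k\ge1$ and $I\in\mathcal I_k$, set
\[
U_j(I)=\bar G_j(I)\one_{A_j(I)},\qquad H_j(I)=G_j(I)\one\{G_j(I)>b_k\}\one_{A_j(I)}.
\]
Both are at most $b_{k-1}$ in absolute value. As vectors indexed by $\mathcal I_k$, both have $\ell_1$ norm at most $2$, and hence Euclidean norm at most $\sqrt{2b_{k-1}}$. Since $\mu(I)\le b_k/2$, we have $H_j(I)\le2|\bar G_j(I)|$. Therefore
\[
m\E U_j(I)^2\le2^{1-k},\qquad m\E H_j(I)^2\le2^{3-k},\qquad m\E H_j(I)\le2^{3-k}/b_k=2^{1-k/2}.
\]
Define
\[
M_k=\max_{I\in\mathcal I_k}\Big|\sum_j\{U_j(I)-\E U_j(I)\}\Big|+\max_{I\in\mathcal I_k}\Big|\sum_j\{H_j(I)-\E H_j(I)\}\Big|.
\]
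Centering at most doubles the norm bounds, so Lemma~\ref{lem:finite} gives $\E M_k\le C(k2^{-k/2}+2^{-k/4})$.

\emph{Chaining.} Fix a depth $N$ and a chain $I_0\supset\cdots\supset I_N$ with $I_k\in\mathcal I_k$. Let $y_k$ be the left endpoint of $I_k$. The interval $J_k=(y_{k-1},y_k]$ is either the left sibling of $I_k$ or empty, and we put $U_j(\emptyset)=0$. We claim that
\begin{equation}\label{eq:chain}
\Big|\bar G_j(-\infty,y_N]-\sum_{k=1}^NU_j(J_k)\Big|\le\sum_{k=1}^NH_j(I_k).
\end{equation}
If no $I_k$ is heavy for $j$, the left side is zero. Otherwise, let $I_l$ be the first heavy one. Then $U_j(J_k)=\bar G_j(J_k)$ for $k\le l$, and $U_j(J_k)=0$ for $k>l$. The left side equals $|\bar G_j(y_l,y_N]|$, which is at most $\max\{G_j(I_l),\mu(I_l)\}=H_j(I_l)$. This proves \eqref{eq:chain}.

Since $\bar G_j$ is centered, \eqref{eq:chain} also gives $|\sum_k\E U_j(J_k)|\le\sum_k\E H_j(I_k)$. Summing over $j$, we obtain
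\[
|S(y_N)|\le\sum_{k\ge1}\big(M_k+2^{2-k/2}\big).
\]
The right side does not depend on the chain and has bounded expectation. Lemma~\ref{lem:finite} with one coordinate gives $\E|S(\infty)|\le C$. Finally, if $y\in(y',y'']\in\mathcal I_N$, monotonicity yields
\[
S(y')-m2^{1-N}\le S(y)\le S(y'')+m2^{1-N}.
\]
Letting $N\to\infty$ completes the proof.
\end{proof}

\begin{lem}\label{lem:local}
Suppose Assumptions~\ref{as:mix} and~\ref{as:reg} hold and $h\le h_0$. Let $\xi_i=\xi(V_i)$ be nonnegative random measures with nonatomic mean and total mass at most $\one\{\tX_i\in B_h\}$. For every $n'\le n$,
\[
\E\KS{\textstyle\sum_{i=1}^{n'}(\xi_i-\E\xi_i)}\le C\sqrt{nv}.
\]
\end{lem}

\begin{proof}
Divide $\{1,\ldots,n'\}$ into consecutive blocks of length $q+1$ and a shorter remainder. It suffices to treat three families separately: the odd full blocks, the even full blocks, and the remainder alone. Suppose a family has $m$ blocks of length $\ell\le q+1$, so that $m\ell\le n$. Let $G_j$ be the sum of the $\xi_i$ over its $j$th block. These measures are identically distributed. They are separated, since for full blocks \eqref{eq:q} gives $a(q+1)<(q+1)/n\le1/m$.

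Let $P_\tau=\P(\tX_0\in B_h,\tX_\tau\in B_h)$. Then $P_\tau\le C\rho$ for all $\tau$, and $P_\tau\le M\rho^\theta$ for $\tau\ge w$.

\emph{Case 1: $\rho^\theta\ge q/n$.} For disjoint intervals $I_l$ and $\tau\ge1$, nonnegativity and Lemma~\ref{lem:cov} give
\[
\sum_l\Cov\big(\xi_0(I_l),\xi_\tau(I_l)\big)\le\min\{P_\tau,8a(\tau)\}.
\]
For $\tau=0$ the sum is at most $P_0$. Lags within a block do not exceed $q$, so $m\sum_l\Var G_1(I_l)\le Cnv$. By \eqref{eq:q}, $v\ge q^2/n$. Each $G_j$ thus has mass at most $2q\le2\sqrt{nv}$, and Lemma~\ref{lem:chain} applies with $t=C\sqrt{nv}$.

\emph{Case 2: $\rho^\theta<q/n$.} Now $v=\rho+q\rho^\theta$. The masses $T_j=G_j(\Real)$ satisfy
\[
m\E T_1^2\le2n\sum_{\tau=0}^qP_\tau\le Cnv=:t^2.
\]
Lemma~\ref{lem:chain} applies to $G_j\one\{T_j\le t\}$, because the sum of its variances over disjoint intervals is at most $\E T_1^2$. The discarded measures and their means contribute at most $2m\E[T_1\one\{T_1>t\}]\le2m\E T_1^2/t\le2t$.
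\end{proof}

\subsection{Proof of the upper bound (Proposition~\ref{prop:rnw}, Corollary~\ref{cor:delta} and Theorem~\ref{thm:upper})}

\begin{proof}[Proof of Proposition~\ref{prop:rnw}]
For a measurable $f:\Real^w\to[-1,1]$ supported in $[-1,1]^w$, consider the signed measures $\xi_i=f(u_i)\delta_{\tY_i}$ and $\xi_i'=f(u_i)F(\cdot|\tX_i)$. They have the same mean. Put
\[
\mathcal D(f)=\frac1{n\rho}\Big(\KS{\textstyle\sum_i(\xi_i-\E\xi_i)}+\KS{\textstyle\sum_i(\xi'_i-\E\xi'_i)}\Big).
\]
Applying Lemma~\ref{lem:local} to the positive and negative parts of $f$ gives $\E\mathcal D(f)\le C\sigma$. Moreover, $\mathcal D(f)$ bounds both
\begin{equation}\label{eq:D}
\begin{gathered}
\sup_y\Big|\frac1{n\rho}\sum_if(u_i)\big(\one\{\tY_i\le y\}-F(y|\tX_i)\big)\Big|\\
\text{and}\qquad\Big|\frac1{n\rho}\sum_if(u_i)-\int f(u)g(\tx+hu)\,du\Big|.
\end{gathered}
\end{equation}
Let $z(u)=uK(u)$, with coordinates $z_1,\ldots,z_w$. Set $g_0=g(\tx)$, $c_0=\nu/(128w\bar g)$ and
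\begin{equation}\label{eq:R}
R_h=\frac1{c_0}\Big\{\sum_j\mathcal D(z_j)+\sum_{j,l}\mathcal D(z_jz_l)+\sum_{k\ge0}(2w)^{-k}\sum_{j_1,\ldots,j_k}\mathcal D(Kz_{j_1}\cdots z_{j_k})\Big\}.
\end{equation}
The innermost sum has $w^k$ terms, so $\E R_h\le C\sigma$. The error bound is trivial if $R_h>1$. We therefore assume $R_h\le1$.

\emph{The adjustment weights.} By \eqref{eq:D}, \eqref{eq:kappa}, Assumption~\ref{as:reg}(ii) and $\int z=0$,
\[
\Big\|\frac1{n\rho}\sum_iz(u_i)\Big\|_2\le w\kappa g_0k_0+c_0\le\frac{g_0\nu}{64w},\qquad
\frac1{n\rho}\sum_iz(u_i)z(u_i)^\top\succeq\frac{g_0\nu}4I.
\]
Consider $\Lambda(\lambda)=-(n\rho)^{-1}\sum_i\log(1+\lambda^\top z(u_i))$ on the ball $\|\lambda\|_2\le1/(2w)$, where $|\lambda^\top z(u_i)|\le1/2$. We have $-\log(1+x)\ge-x+x^2/4$ for $|x|\le1/2$. On the boundary of the ball, therefore,
\[
\Lambda(\lambda)\ge-\frac{g_0\nu}{128w^2}+\frac{g_0\nu}{64w^2}>0=\Lambda(0).
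\]
So $\Lambda$ has an interior minimizer $\lambda$. Put $p_i=n^{-1}(1+\lambda^\top z(u_i))^{-1}$. The first-order condition is $\sum_ip_iz(u_i)=0$, and it gives $\sum_ip_i=\sum_ip_i(1+\lambda^\top z(u_i))=1$. Any feasible $p'$ satisfies
\[
\sum_i\log(p'_i/p_i)\le\sum_i(p'_i/p_i-1)=0,
\]
with equality only if $p'=p$. Hence $p$ is the vector of adjustment weights.

\emph{The final weights.} By \eqref{eq:D} with $f=K$,
\[
\frac1{n\rho}\sum_i\frac{K(u_i)}{1+\lambda^\top z(u_i)}\ge\frac23\{(1-\kappa)g_0k_0-c_0\}\ge c_0.
\]
Thus the fallback is not used, and $\Delta\le2/(c_0n\rho)$.

\emph{The error.} Expand $(1+\lambda^\top z)^{-1}=\sum_{k\ge0}(-\lambda^\top z)^k$. Since $|\lambda_j|\le1/(2w)$, \eqref{eq:D} and \eqref{eq:R} give
\[
\sup_y\Big|\sum_i\widehat W_i\big(\one\{\tY_i\le y\}-F(y|\tX_i)\big)\Big|\le R_h.
\]
The weights form a probability vector, vanish unless $\tX_i\in B_h$, and satisfy $\sum_i\widehat W_i(\tX_i-\tx)=0$. By Assumption~\ref{as:reg}(i), $|\sum_i\widehat W_iF(y|\tX_i)-F(y|\tx)|\le Lh^s$ for all $y$. Adding the two bounds completes the proof.
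\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
Let $N_h=\#\{i\le n:\tX_i\in B_h\}$. On $\{R_h\le1\}$, we have $1/N_h\le\Delta\le C/(n\rho)$. Since $\E N_h\le Cn\rho$, the claim follows from Markov's inequality for $R_h$ and $N_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $e_h=\sup_y|\widehat F_h(y|\tx)-F(y|\tx)|$. For $\beta\in(0,1]$, we have $\widehat F_h(\widehat Q_\beta-|\tx)\le\beta\le\widehat F_h(\widehat Q_\beta|\tx)$. Since $F(\cdot|\tx)$ is continuous, both outer terms are within $e_h$ of $F(\widehat Q_\beta|\tx)$. Together with $\widehat Q_0=-\infty$, this shows that
\begin{equation}\label{eq:quant}
\sup_{\beta\in[0,1]}|F(\widehat Q_\beta|\tx)-\beta|\le e_h.
\end{equation}
Hence $\Gamma_h(\tx)\le2e_h$ for any $\beta^*$, and Proposition~\ref{prop:rnw} gives the result.
\end{proof}

\subsection{Proof of the lower bound (Theorem~\ref{thm:lower})}

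We use the standard reduction to testing \citep[Chapter~2]{tsybakov2009}, with three laws $P_0,P_1,P_2$. Under each of them, some visits near $\tx$ arrive in clusters, generated as in the infinite-server model of long memory \citep{cox1984}. Responses in one cluster share a hidden pair of signs, and the laws differ only in the means of these signs. A long cluster then has a large effect on $F(\cdot|\tx)$ but reveals only one pair of signs.

Throughout, $h=h_n$, so that $\sqrt{v/n}=\rho r_n\le\rho$.

\paragraph{Step 1: cluster lengths.}
We choose $\zeta\in(0,1]$ and $\pi_1,\ldots,\pi_q\ge0$ such that, with $U=\zeta^2\sum_\ell\ell\pi_\ell$,
\begin{gather}
\sum_{\ell\ge k}\pi_\ell\le\tfrac13a(k+2w)\quad\text{for all }k\ge1,\label{eq:P1}\\
\zeta\sum_\ell\pi_\ell\le\rho,\qquad\zeta^2\sum_{\ell\ge2}\pi_\ell\le\rho^\theta,\label{eq:P2}\\
cv\le U\le v,\qquad\zeta\ell\le\sqrt{nv}\quad\text{whenever }\pi_\ell>0.\label{eq:P3}
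\end{gather}
If $v\le(4w+2)\rho$, take $\zeta=1$, $\pi_1=\rho/3$, and $\pi_\ell=0$ for $\ell\ge2$. The conditions hold because $a(2w+1)=1$ and $nv\ge n\rho\ge r_n^{-2}\ge1$.

If $v>(4w+2)\rho$, take $\zeta^2=\min\{1,n\rho^\theta/q\}$ and $\pi_\ell=A(\ell)-A(\ell+1)$, where
\[
A(k)=\tfrac13\min\{\rho^\theta/\zeta^2,\,a(k+2w)\}\,\one\{k+2w\le q\}.
\]
Then \eqref{eq:P1} and the second part of \eqref{eq:P2} are immediate. Next, $\zeta\sum_\ell\pi_\ell\le\rho^\theta/\zeta$. This is at most $\rho$ if $\zeta=1$. If $\zeta<1$, it equals $\sqrt{q\rho^\theta/n}\le\sqrt{v/n}\le\rho$.

By \eqref{eq:q}, $\min\{\rho^\theta,\zeta^2a(\tau)\}=\min\{\rho^\theta,a(\tau)\}$ for $\tau\le q$. Hence
\[
U=\zeta^2\sum_kA(k)=\frac13\sum_{\tau=2w+1}^q\min\{\rho^\theta,a(\tau)\},
\]
so $v\ge U\ge\{v-(2w+1)\rho\}/3\ge v/6$. Finally, $nv\ge nq\min\{\rho^\theta,q/n\}=\zeta^2q^2$. This proves \eqref{eq:P3}.

Fix a small constant $c_1\le1/10$. Whenever $\pi_\ell>0$, set $\eta_\ell=c_1\zeta\ell/\sqrt{nv}\le c_1$.

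\paragraph{Step 2: an auxiliary vector process.}
Let $\Omega\subset\Real$ be a finite union of intervals, of total length one, that contains every $[\tx_k-h_0,\tx_k+h_0]$. This is possible because $2wh_0\le1$. Let $F_0$ be the uniform distribution function on $\Omega$, and put
\[
\chi_0=0,\qquad\chi_1=\cos(2\pi F_0),\qquad\chi_2=\sin(2\pi F_0).
\]
Fix a smooth $\psi_0$ supported in $[-1,1]$ with $|\psi_0|\le\psi_0(0)=1$ and $\int\psi_0=0$. Let $\psi(u)=\prod_{k=1}^w\psi_0((u_k-\tx_k)/h)$.

For each $i\in\mathbb Z$ and $\ell\le q$, independently place a \emph{cluster} on $\{i,\ldots,i+\ell-1\}$ with probability $\pi_\ell/\ell$. Give each cluster two independent signs $e_1,e_2$. Under $P_0$ both are fair. Under $P_j$ with $j\in\{1,2\}$, the sign $e_j$ has mean $\eta_\ell$ and the other sign is fair.

A time covered by exactly one cluster is declared a \emph{hit} with probability $\zeta$, independently of everything else. No other time is a hit. Let $\pi'_\ell$ be the probability that a given time is covered by exactly one cluster and that this cluster has length $\ell$. Since $\sum_\ell\pi_\ell\le1/3$, we have $\frac23\pi_\ell\le\pi'_\ell\le\pi_\ell$. The probability of a hit is $\varpi=\zeta\sum_\ell\pi'_\ell\le\min\{\rho,1/3\}$.

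Given the clusters, signs and hits, draw independent vectors $Z_i=(u,y)\in\Omega^{w+1}$ with density
\[
\frac{\one_{B_h}(u)}{2^w\rho}\Big\{1+\frac{\psi(u)}2\big(e_1\chi_1(y)+e_2\chi_2(y)\big)\Big\}\quad\text{at a hit},\qquad
\frac{1-\varpi\one_{B_h}(u)/(2^w\rho)}{1-\varpi}\quad\text{otherwise}.
\]
Here $e_1,e_2$ are the signs of the cluster covering $i$. The first density is at most twice the uniform density on $B_h\times\Omega$, and the second takes values in $[0,3/2]$. Averaging shows that, under $P_j$, each $Z_i$ has density $1+\delta\psi(u)\chi_j(y)$, where
\[
\delta=\frac{\zeta\sum_\ell\pi'_\ell\eta_\ell}{2^{w+1}\rho}.
\]
Since $\zeta\sum_\ell\pi_\ell\eta_\ell=c_1U/\sqrt{nv}=c_1(U/v)\rho r_n$, \eqref{eq:P3} gives $cc_1r_n\le\delta\le c_1r_n$.

\paragraph{Step 3: embedding in a scalar series.}
Take an independent sequence of fair bits. \emph{Mark} time $i$ if its bit is one and the preceding $2w$ bits are zero. A time is marked with probability $d=2^{-2w-1}$, and marked times are at least $2w+1$ apart. At each marked $i$, define $\hat\eps_i,\ldots,\hat\eps_{i+w}$ by $V_i=Z_i$, and call these positions a \emph{segment}. Fill all other positions with independent uniform variables on $\Omega$. The resulting process is stationary, and any $w+1$ consecutive positions meet at most one segment.

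Integrating out any one coordinate of $\psi(u)\chi_j(y)$ gives zero. Hence, given the marks, $V_i$ is uniform on $\Omega^{w+1}$ unless $i$ is marked. It follows that $g=1$ on $\Omega^w$ and that, under $P_j$,
\begin{equation}\label{eq:Fj}
F(y|u)=F_0(y)+d\delta\,\psi(u)\int_{-\infty}^y\chi_j\,dF_0.
\end{equation}
So Assumption~\ref{as:reg}(ii) holds. Since $\psi_0'(0)=0$ and $s\le2$, we have $|\psi(u)-\psi(\tx)|\le Ch^{-s}\|u-\tx\|^s$ for all $u$. As $\delta\le c_1h^s$, Assumption~\ref{as:reg}(i) holds with $b(y)=0$ once $c_1$ is small enough.

\paragraph{Step 4: mixing.}
Let $\tau>4w$. The past $(V_i)_{i\le0}$ uses only vectors $Z_i$, bits and filling variables with index at most $w$. The future $(V_i)_{i\ge\tau}$ uses only vectors $Z_i$ with $i\ge\tau-w$, and bits and filling variables with index at least $\tau-3w>w$. The two therefore share only the clusters that cover both $w$ and $\tau-w$. By \eqref{eq:P1}, such a cluster is present with probability at most $\sum_{\ell\ge\tau-2w}\pi_\ell\le a(\tau)/3$.

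Deleting these clusters makes the past and the future independent. The deletion changes their joint law, and each of their two marginal laws, by at most $a(\tau)/3$ in total variation. Hence $\alpha(\tau)\le\beta_{\rm mix}(\tau)\le a(\tau)$. For $\tau\le4w$ this is trivial.

\paragraph{Step 5: joint probabilities.}
Let $\tau\ge w$ and $h'\le h_0$. Conditionally on the marks, we bound the probability that $\tX_0$ and $\tX_\tau$ fall in any two given cubes of radius $h'$. The two windows occupy disjoint positions. If they meet the same segment, their joint density is at most $2$, so the probability is at most $2(2h')^{2w}$.

Otherwise, they are independent given the clusters, signs and hits. A window that meets no segment drawn at a hit falls in its cube with conditional probability at most $2(2h')^w$. For a window that meets such a segment, this probability is at most $2m$, where $m=\min\{1,h'/h\}^w$; here we use $2h\le1$.

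A given time is a hit with probability at most $\rho$. By \eqref{eq:P2}, two distinct times are both hits with probability at most
\[
\zeta^2\Big\{\Big(\sum_\ell\pi_\ell\Big)^2+\sum_{\ell\ge2}\pi_\ell\Big\}\le2\rho^\theta.
\]
Since $\rho m\le h'^w$ and $\rho^\theta m^2\le(\rho m)^\theta$, the probability in question is at most
\[
4\big\{(2h')^{2w}+2(2h')^w\rho m+2\rho^\theta m^2\big\}\le4^{w+2}h'^{\theta w}.
\]
This proves Assumption~\ref{as:reg}(iii), so $P_0,P_1,P_2\in\mathcal P(a,\theta)$. Because the cubes were arbitrary, the joint densities exist and are uniformly bounded when $\theta=2$.

\paragraph{Step 6: the three laws are close.}
The data involve $Z_i$ only for $1-w\le i\le n+w$. At most $n+2w+\ell\le3n$ cluster positions of length $\ell$ meet this range. Each position is either empty or carries a pair of signs. The chi-squared divergence of its law under $P_j$ from its law under $P_0$ is $\pi_\ell\eta_\ell^2/\ell$. By independence, the divergence for all these positions together is at most
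\[
\exp\Big(3n\sum_\ell\pi_\ell\eta_\ell^2/\ell\Big)-1=\exp(3c_1^2U/v)-1\le e^{0.03}-1<1/16.
\]
Given the clusters and their signs, the data have the same law under all three hypotheses. Total variation is at most half the square root of the chi-squared divergence. Hence the laws of the data under $P_j$ and $P_0$ are within $1/8$ in total variation. Independent randomization does not change this.

\paragraph{Step 7: no interval is calibrated under all three laws.}
Let $J$ be any interval, let $\lambda=\int_JdF_0$, and let $\Gamma^{(j)}$ be the gap of $J$ under $P_j$. By \eqref{eq:Fj},
\[
\Gamma^{(j)}=\Big|\lambda-(1-\alpha)+d\delta\int_J\chi_j\,dF_0\Big|.
\]
Since $F_0$ maps $J$ onto an interval of length $\lambda$,
\[
\Big(\int_J\chi_1\,dF_0\Big)^2+\Big(\int_J\chi_2\,dF_0\Big)^2=\frac{\sin^2(\pi\lambda)}{\pi^2}.
\]
Put $\epsilon=d\delta\sin(\pi\alpha)/20\ge cr_n$, and suppose $\Gamma^{(0)}<\epsilon$. Then $\sin(\pi\lambda)\ge\sin(\pi\alpha)-\pi\epsilon\ge\sin(\pi\alpha)/2$. For some $j\in\{1,2\}$, it follows that $|\int_J\chi_j\,dF_0|\ge\sin(\pi\alpha)/10$, and thus $\Gamma^{(j)}\ge\epsilon$.

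So $\max_j\Gamma^{(j)}\ge\epsilon$ for every interval. Applying this to $\widehat J(\tx)$ and using Step 6, we get
\[
1\le\sum_{j=0}^2P_0(\Gamma^{(j)}\ge\epsilon)\le\sum_{j=0}^2P_j(\Gamma^{(j)}\ge\epsilon)+\frac14.
\]
One of the three probabilities on the right is at least $1/4$. This proves the first assertion of the theorem. The second follows from it and Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Let $t\ge1$. It suffices to show that $\P(\Gamma_{\hat h}(\tx)>Ctr_n)\le C/t$. If $tr_n>h_0^s$, this follows from $\Gamma_{\hat h}(\tx)\le1$.

Otherwise, let $k$ be the largest integer with $(2^{-k}h_0)^s\ge tr_n$. Since $h_n\ge n^{-1/(2s+w)}\ge1/n$, we have $0\le k\le N$. Write $b_j=Lh(j)^s$, so that $Ltr_n\le b_k\le4Ltr_n$. For $j\le k$, we have $h(j)\ge h_n$ and hence $\E R_{h(j)}\le Cr_n$. Therefore
\[
\P\big(R_{h(j)}>b_j\text{ for some }j\le k\big)\le Cr_n\sum_{j\le k}b_j^{-1}\le C/t.
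\]
Outside this event, $e_{h(j)}\le2b_j$ for all $j\le k$. No comparison with index $j<k$ then exceeds its threshold $4b_j$, so $\hat k\ge k$. By the definition of $\hat k$ and \eqref{eq:quant},
\[
\Gamma_{\hat h}(\tx)\le2e_{\hat h}\le2e_{h(k)}+8\sum_{j=k}^{\hat k-1}b_j\le Cb_k\le Ctr_n.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:real}}

We remove the most recent observations and bound the effect of doing so. \citet{barber2026} use a related deletion argument for marginal coverage. We may assume $\sigma\le1$, and we write $\one_D=\one\{\tX_{n+1}\in D\}$.

Let $\ell=\min\{q,\lceil2n\sigma^2\rceil\}$. Since $n\sigma^2\ge1$, we have $\ell\le3n\sigma^2$. If $\ell=q$, then \eqref{eq:q} gives $a(\ell+1)\le2\ell/n\le6\sigma^2$. If $\ell<q$, then $a(\ell)<\rho^2$, for otherwise $n\sigma^2=v/\rho^2\ge\ell\ge2n\sigma^2$. As $\rho^2\le h^s$, in both cases
\begin{equation}\label{eq:lag}
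a(\ell+1)\le h^s+6\sigma^2.
\end{equation}

We now display the dependence on $\tx$. Let $R'(\tx)$ be defined as in \eqref{eq:R}, with the sums over time restricted to $i\le n-\ell$ and the same normalization. By Lemma~\ref{lem:local}, $\E R'(\tx)\le C\sigma$ for $\tx\in D$. Bounding the deleted measures and their means by their total masses, we obtain
\[
e_h(\tx)\le Lh^s+R'(\tx)+S(\tx),\qquad
S(\tx)=\frac C{n\rho}\sum_{i=n-\ell+1}^n\one\{\|\tX_i-\tx\|\le h\}+\frac{C\ell}n.
\]

To control $S(\tX_{n+1})$, consider $Q_\tau=\P(\tX_\tau\in D,\ \|\tX_0-\tX_\tau\|\le h)$. Absolute regularity gives $Q_\tau\le C\rho+a(\tau)$. For a second bound, take a maximal subset of $D$ whose points are more than $h$ apart. It has at most $C/\rho$ points, because the cubes of radius $h/2$ around them are disjoint and each has probability at least $c\rho$. On the event defining $Q_\tau$, both windows lie within $2h$ of one of these points. Thus $Q_\tau\le C\rho^{\theta-1}$ for $\tau\ge w$. Combining the two bounds,
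\[
Q_\tau\le C\big(\rho+\rho^{-1}\min\{\rho^\theta,a(\tau)\}\big),\qquad\tau\ge w.
\]
Using $Q_\tau\le1$ for $\tau<w$, together with $\ell\le q$, we conclude that
\begin{equation}\label{eq:S}
\E[S(\tX_{n+1})\one_D]\le C\Big(\frac1{n\rho}+\frac\ell n+\frac v{n\rho^2}\Big)\le C\sigma^2.
\end{equation}

The random function $R'$ depends only on $V_1,\ldots,V_{n-\ell}$. For any $[0,1]$-valued function of these variables and $V_{n+1}$, replacing $V_{n+1}$ by an independent copy changes the expectation by at most $a(\ell+1)$. Hence
\[
\E[\min\{1,R'(\tX_{n+1})\}\one_D]\le C\sigma+a(\ell+1).
\]
Since $\Gamma_h\le2e_h$ and $e_h\le1$, this bound, \eqref{eq:lag} and \eqref{eq:S} prove \eqref{eq:real1}.

For \eqref{eq:real2}, let $U=F(\tY_{n+1}|\tX_{n+1})$. Given $\tX_{n+1}=\tx\in D$, this variable is uniform on $[0,1]$. The event $\{\beta^*\le U\le1-\alpha+\beta^*\}$ therefore has conditional probability $1-\alpha$. Let $\Xi$ be the distance from $U$ to the nearer of these two fixed levels. By \eqref{eq:quant}, the event can disagree with $\{Y_{T+1}\in\widehat C\}$ only if $\Xi\le e_h(\tX_{n+1})$. The left side of \eqref{eq:real2} is thus at most
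\[
\P\big(S(\tX_{n+1})>\sigma,\ \tX_{n+1}\in D\big)+\P\big(\Xi\le Lh^s+\sigma+R'(\tX_{n+1}),\ \tX_{n+1}\in D\big).
\]
The first term is at most $C\sigma$ by \eqref{eq:S}. Replacing $V_{n+1}$ by an independent copy bounds the second by $4(Lh^s+C\sigma)+a(\ell+1)$. Now apply \eqref{eq:lag}.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}

Here $q\asymp n^{1/(1+\gamma)}$. First let $\theta=2$ and $w\ge s$. We always have $\sigma_n(h)^2\le1/(n\rho)+q/n$, which gives $r_n\le C(n^{-s/(2s+w)}+\sqrt{q/n})$. Conversely, if $h^s=\sqrt{q/n}$, then $\rho^2\le q/n$. By \eqref{eq:q}, $v\ge q\rho^2$, so $\sigma_n(h)\ge h^s$. Hence $r_n\ge\sqrt{q/n}$. Together with $r_n\ge n^{-s/(2s+w)}$, this proves the first formula.

For the other cases, let $k=\rho^{-\theta/\gamma}$. When $q\ge2k$, splitting the sum in \eqref{eq:sigma} at $k$ gives
\[
v\asymp\begin{cases}\rho+\rho^{\theta(1-1/\gamma)},&\gamma>1,\\ \log(q/k),&\gamma=1,\\ q^{1-\gamma},&\gamma<1.\end{cases}
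\]
Choose $h$ so that $h^s$ is the relevant entry of Table~\ref{tab}. In both columns $(\theta-1)w<s$, and substitution shows that $q/k$ lies between two positive powers of $n$ for large $n$. The display therefore applies, and it gives $v\asymp nh^{2s+2w}$, that is, $\sigma_n(h)\asymp h^s$. By monotonicity, $r_n$ lies between $h^s$ and $\sigma_n(h)$, so $r_n\asymp h^s$. The threshold for $\gamma$ follows by comparing exponents.\qed

\end{document}
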